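\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\tM}{\widetilde{\mathcal{M}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\ban}{\mathrm{ban}}
\newcommand{\fr}{\mathrm{frac}}

\title{Mechanisms for Mutual Fairness with Replicable Resources:\\
Strict Fairness in Monotone Games,\\ Polynomial Time in Submodular Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who pool data can each be paid with a copy of the jointly trained model, possibly of reduced quality. For such replicable rewards, Filter, M\"oller and \"Oz\c{c}ep proposed the axiom of Balanced Reciprocity. They stated that an exponential-time mechanism combines it with nine incentive and fairness axioms on all monotone games. We show that these ten axioms are inconsistent for four or more players, and we replace the statement by a sharp one. For every $\gamma\in(0,1]$ we construct a mechanism for all monotone $n$-player games that meets every axiom except weak efficiency exactly. It strengthens strict desirability and strict monotonicity to a margin of $\gamma$ times the corresponding difference of Banzhaf values, and it is weakly efficient up to the factor $1-\gamma(1-2^{1-n})$. Given the margin, this factor is optimal for every $n\ge2$. A variant meets all ten axioms exactly in the grand coalition. For monotone submodular games we give a polynomial-time mechanism that is weakly efficient up to the factor $1/2$, satisfies a weaker form of desirability, and meets the other eight axioms exactly. A deterministic algorithm needs exponentially many value queries to reach a larger constant or to restore strict desirability.
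\end{abstract}

\section{Introduction}

Many AI systems are built from resources that belong to several parties. In collaborative learning, for instance, the parties contribute data and are paid with access to a model. Whether they take part depends on how that access is allotted, and cooperative game theory provides a language in which demands on the allotment can be stated as axioms. Since a model can be copied, the usual budget constraint is replaced by a cap on each individual reward. Sim and colleagues \cite{sim} formulated incentive and fairness axioms for this situation.

Filter and colleagues \cite{filter} added Balanced Reciprocity, which asks that any two players gain the same amount from each other's presence. To make room for it, they weakened two of the earlier axioms, strict desirability and strict monotonicity. Their main theorem \cite[Theorem 2]{filter} states that a recursion over all $2^n$ coalitions satisfies the resulting ten axioms on every monotone game. This raises two questions. How much strict fairness is compatible with reciprocity? Can reciprocal rewards be computed for more than a few dozen players?

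The first question requires a correction. For $n\ge4$, even the weakened desirability axiom contradicts the others (Theorem~\ref{thm:false}), so some axiom has to be relaxed. We relax weak efficiency, which asks that some member of each coalition receive the coalition's full value, and we determine exactly by how much.

Our main result (Theorem~\ref{thm:main}) is a family of exactly reciprocal mechanisms for all monotone games, indexed by a fairness margin $\gamma\in[0,1]$. At $\gamma=0$ it gives the mechanism of Filter and colleagues, the nine axioms that this mechanism does satisfy, and in addition stability against deviating subcoalitions. Every $\gamma>0$ gives strict desirability and strict monotonicity at the full strength required by Sim and colleagues, with an explicit margin. The relative loss of efficiency is at most $\gamma(1-2^{1-n})$, and no mechanism with that margin can guarantee less. The loss can also be removed from the grand coalition, where all ten axioms of \cite{filter} then hold exactly.

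We answer the second question for monotone submodular games, the standard model of diminishing returns from data. Here a polynomial-time mechanism is exactly reciprocal, feasible and individually rational, and it pays some member of every coalition at least half of its value (Theorem~\ref{thm:poly}). Its desirability guarantee is weaker, which is unavoidable. For deterministic algorithms with subexponentially many value queries, $1/2$ is the best constant on submodular games, and no positive constant is possible on sub-additive or on super-additive games (Theorem~\ref{thm:lower}).

The two constructions are explained in the main text and proved in full in the appendix.

\section{Problem Formulation}

Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of players. A \emph{game} $v$ assigns a real number $v_C$ to each coalition $C\subseteq N$, with $v_\emptyset=0$. \emph{All games in this paper are monotone}: $v_S\le v_C$ whenever $S\subseteq C$. We abbreviate $v_{\{i\}}$, $C\cup\{i\}$ and $C\setminus\{i\}$ by $v_i$, $C+i$ and $C-i$.

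A game is \emph{sub-additive} if $v_{S\cup T}\le v_S+v_T$ for all disjoint $S,T$, and \emph{super-additive} if the reverse inequalities hold. It is \emph{submodular} if $v_{S+i}-v_S\ge v_{T+i}-v_T$ whenever $S\subseteq T\subseteq N-i$. The number of distinct records in a pooled database is submodular. So is the information gain from conditionally independent data, the valuation used in \cite{sim}.

A \emph{solution function}, or \emph{mechanism}, specifies for each game $v$ the reward $\M(v)^C_i$ of player $i\in N$ when coalition $C$ forms. We omit $v$ when it is fixed. A mechanism is \emph{computed with $q$ queries} on a class of games if a deterministic algorithm, given $C$, outputs $(\M(v)^C_i)_{i\in C}$ after reading at most $q$ values of $v$, for every $v$ in the class.

We measure contributions by the Banzhaf value \cite{banzhaf} of a player $i$ within a coalition $C\ni i$,
\[
\beta^C_i(v)=2^{1-|C|}\sum_{A\subseteq C-i}(v_{A+i}-v_A).
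\]

\section{Axioms for Incentives and Fairness}

We recall the ten axioms of \cite{filter} under their original labels and introduce graded versions of three of them. An axiom is required for every coalition $C$ unless we say that it holds \emph{in the grand coalition}, which means for $C=N$.

\subsection{Incentive Axioms}

\begin{description}
\item[R1 Non-negativity.] $\M^C_i\ge0$ for $i\in C$.
\item[R2 Feasibility.] $\M^C_i\le v_C$ for $i\in C$.
\item[R3 Weak Efficiency.] If $C\ne\emptyset$, then $\M^C_i=v_C$ for some $i\in C$.
\item[R4 Individual Rationality.] $\M^C_i\ge v_i$ for $i\in N$.
\item[R5 Non-participation.] $\M^C_i=v_i$ for $i\notin C$.
\end{description}
For $\alpha\in[0,1]$ we consider two further conditions.
\begin{description}
\item[R3$_\alpha$ $\alpha$-Efficiency.] If $C\neq\emptyset$, then $\M^C_i\ge\alpha v_C$ for some $i\in C$.
\item[ST$_\alpha$ $\alpha$-Stability.] If $\emptyset\ne S\subseteq C$, then $\M^C_i\ge\alpha v_S$ for some $i\in S$.
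\end{description}
Under R2, the axioms R3$_1$ and R3 coincide. Taking $S=C$ shows that ST$_\alpha$ implies R3$_\alpha$. Condition ST$_1$ is the stability notion of \cite{sim}: no subcoalition can make all its members better off by leaving.

\subsection{Fairness Axioms}

A player $u$ is \emph{useless} if $v_{A+u}=v_A$ for all $A\subseteq N$. Player $i$ \emph{dominates} player $j\ne i$ if $v_{A+i}\ge v_{A+j}$ for all $A\subseteq N-i-j$. A game $v'$ \emph{improves $v$ for $i$ in $C$} if $i\in C$ and, for all $A\subseteq C-i$, we have $v'_{A+i}\ge v_{A+i}$ and $v'_A=v_A$.

\begin{description}
\item[F1 Uselessness.] If $u$ is useless, then $\M^C_u=0$, and $\M^{C+u}_i=\M^C_i$ whenever $i\in C$ and $u\notin C$.
\item[F2 Symmetry.] If $i,j\in C$ dominate each other, then $\M^C_i=\M^C_j$.
\item[F3 Strict Desirability.] If $i,j\in C$, $i$ dominates $j$, and $v_{B+i}>v_{B+j}$ for some nonempty $B\subseteq C-i-j$, then $\M^C_i>\M^C_j$.
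\item[F4 Strict Monotonicity.] If $v'$ improves $v$ for $i$ in $C$ and $v'_C>v_C$, then $\M(v')^C_i>\M(v)^C_i$.
\item[F5 Balanced Reciprocity.] $\M^C_i-\M^{C-j}_i=\M^C_j-\M^{C-i}_j$ for $i,j\in C$.
\end{description}

Axioms F3 and F4 can be met by arbitrarily small differences. The following versions, for $\gamma\in[0,1]$, prescribe a margin.
\begin{description}
\item[F3$_\gamma$.] If $i,j\in C$ and $i$ dominates $j$, then
\begin{equation}\label{eq:f3}
\M^C_i-\M^C_j\ \ge\ \gamma(\beta^C_i-\beta^C_j)=\gamma\,2^{2-|C|}\sum_{B\subseteq C-i-j}(v_{B+i}-v_{B+j}).
\end{equation}
\item[F4$_\gamma$.] If $v'$ improves $v$ for $i$ in $C$, then
\begin{equation}\label{eq:f4}
\M(v')^C_i-\M(v)^C_i\ \ge\ \gamma\bigl(\beta^C_i(v')-\beta^C_i(v)\bigr)=\gamma\,2^{1-|C|}\sum_{A\subseteq C-i}(v'_{A+i}-v_{A+i}).
\end{equation}
\end{description}
All summands are non-negative. For $\gamma>0$, therefore, F3$_\gamma$ implies F3 even with $B=\emptyset$ admitted, and F4$_\gamma$ makes the reward rise as soon as any one of the values $v_{A+i}$ rises. Thus they imply the original axioms of Sim and colleagues, of which F3 and F4 are weakenings. For mechanisms without a margin we use the following substitute for F3.
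\begin{description}
\item[F3$^-$ Weak Desirability.] If $i,j\in C$ and $i$ dominates $j$, then $\M^C_i\ge\M^C_j$, with strict inequality if $v_{C-j}>v_{C-i}$.
\end{description}

\subsection{Uniqueness and Inconsistency}

The \emph{cost} of an ordering of $C$ is the sum of the values of its $|C|$ nonempty prefixes. Let $\Phi^\ord_v(C)$ be the least cost of an ordering of $C$. Choosing the last player first gives
\begin{equation}\label{eq:rec}
\Phi^\ord_v(\emptyset)=0,\qquad \Phi^\ord_v(C)=v_C+\min_{i\in C}\Phi^\ord_v(C-i).
\end{equation}
This quantity constrains every reciprocal mechanism. The first part of the next lemma is the classical link between balanced contributions and potentials \cite{hart,calvo}.

\begin{lemma}\label{lem:sandwich}
If $\M(v)$ satisfies F5, there is a function $P_v$ with $P_v(\emptyset)=0$ and $\M^C_i=P_v(C)-P_v(C-i)$ for all $i\in C$. If $\M(v)$ also satisfies R2 and R3$_\alpha$, then
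\[
\alpha\,\Phi^\ord_v(C)\le P_v(C)\le\Phi^\ord_v(C)\qquad\text{for all }C.
\]
\end{lemma}

\begin{proof}
Define $P_v(C)=P_v(C-i)+\M^C_i$ by induction on $|C|$. For distinct $i,j\in C$ the right side equals $P_v(C-i-j)+\M^{C-i}_j+\M^C_i$, which is symmetric in $i$ and $j$ by F5. So the choice of $i$ does not matter. R2 gives $P_v(C)\le v_C+\min_iP_v(C-i)$, and R3$_\alpha$ gives $P_v(C)\ge\alpha v_C+\min_iP_v(C-i)$. Both bounds follow from \eqref{eq:rec} by induction.
\end{proof}

For $\alpha=1$ the bounds meet. Hence the only candidate for R2, R3, R5 and F5 is the mechanism $\M^\ord$ that pays $\Phi^\ord_v(C)-\Phi^\ord_v(C-i)$ to members and $v_i$ to non-members. This is a closed form for the mechanism of \cite{filter}. The uniqueness theorem there omits R2 from its statement, but its proof uses it.

\begin{theorem}\label{thm:false}
For every $n\ge4$ there is a game on which no solution satisfies R2, R3, F3 and F5.
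\end{theorem}

\begin{proof}
Fix distinct players $i,j$ and let
\begin{equation}\label{eq:game}
v_S=1\quad\text{if } i\in S\text{ or }S=N-i,\qquad v_S=0\quad\text{otherwise.}
\end{equation}
Every proper subset of $N-i$ has value $0$, so $\Phi^\ord_v(N-i)=1$. Putting $i$ last shows that $\Phi^\ord_v(N-j)=1$. By Lemma~\ref{lem:sandwich},
\[
\M^N_i-\M^N_j=P_v(N-j)-P_v(N-i)=0.
\]
However, $i$ dominates $j$, and since $n\ge4$, any third player $a$ has $v_{\{a,i\}}=1>0=v_{\{a,j\}}$. This contradicts F3.
\end{proof}

So Theorem 2 of \cite{filter} fails for $n\ge4$. The error is in Case 2 of the proof of F3 in its appendix, where $\M^{C-j}_a>\M^{C-i}_a$ is deduced from relations that give the opposite inequality.

\section{A Solution Function for Strict Fairness}\label{sec:strict}

Lemma~\ref{lem:sandwich} suggests designing the potential first. A \emph{potential} $\Phi$ assigns a number $\Phi_v(C)$ to each game and coalition, with $\Phi_v(\emptyset)=0$. It \emph{induces} the mechanism
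\begin{equation}\label{eq:induced}
\M(v)^C_i=\begin{cases}\Phi_v(C)-\Phi_v(C-i)&\text{if }i\in C,\\ v_i&\text{if }i\notin C.\end{cases}
\end{equation}

The ordering potential fails F3 because it ignores increases in value away from a cheapest chain of coalitions. The potential of the Banzhaf value \cite{dragan} responds to every coalition but violates R4: two players with identical data each receive half of its value. We remove this defect by cutting the game at each level $\tau\ge0$ and treating separately the players who exceed that level alone. Let
\[
C_\tau=\{i\in C: v_i\le\tau\},\qquad \ell_\tau(C)=\bigl|\{S\subseteq C: v_S\le\tau\}\bigr|,
\]
and define
\begin{equation}\label{eq:ban}
b_\tau(C)=|C\setminus C_\tau|+2\Bigl(1-\frac{\ell_\tau(C)}{2^{|C_\tau|}}\Bigr),\qquad
\Phi^\ban_v(C)=\int_0^\infty b_\tau(C)\,d\tau .
\end{equation}
The integrand vanishes for $\tau\ge v_C$. Our solution function $\M^\gamma$ is induced by
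\[
\Phi^\gamma=(1-\gamma)\,\Phi^\ord+\gamma\,\Phi^\ban .
\]

We also use a variant that wastes nothing in the grand coalition. Given a mechanism $\M$ and a game $v$, let $K$ be the set of players who are not useless, and let $\Delta=v_N-\max_{j\in N}\M^N_j$. The \emph{lift} of $\M$ is
\begin{equation}\label{eq:lift}
\tM^C_i=\begin{cases}\M^C_i+\Delta&\text{if }i\in K\text{ and }K\subseteq C,\\ \M^C_i&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $\gamma\in[0,1]$, and put $\alpha_s=1-\gamma(1-2^{1-s})$. On the class of all monotone games the following hold.
\begin{enumerate}
\item[(a)] $\M^\gamma$ satisfies R1, R2, R4, R5, F1, F2, F3$^-$, F3$_\gamma$, F4, F4$_\gamma$ and F5. It satisfies ST$_{\alpha_n}$, and hence R3$_{\alpha_n}$. Every member of a coalition $C$ receives at least $\alpha_{|C|}$ times its reward under $\M^\ord$.
\item[(b)] The lift $\tM^\gamma$ satisfies R1, R2, R3$_{\alpha_{n-1}}$, R4, R5, F1, F2, F3$^-$, F3$_\gamma$ and F5. In the grand coalition it also satisfies R3 and F4.
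\item[(c)] Both factors are optimal. Every mechanism with R2, R3$_\alpha$ and F4$_\gamma$ has $\alpha\le\alpha_n$. Every mechanism with R2, R3$_\alpha$, F3$_\gamma$ and F5 has $\alpha\le\alpha_{n-1}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Sketch of proof.} Appendix~\ref{app:main} contains the complete proof. Every induced mechanism satisfies F5. Desirability and monotonicity both compare the potentials of two games, one of which lies above the other. So both follow from a lower bound on how fast the potential grows with the game. For $\Phi^\ban$, each coalition whose value crosses the level $\tau$ raises $b_\tau(C)$ by at least $2^{1-|C|}$. The difference $b_\tau(C)-b_\tau(C-i)$ lies in $[0,1]$ and equals $1$ for $\tau<v_i$, which gives R2 and R4. For efficiency, we show that $\Phi^\ban$ pays each member at least $2^{1-|C|}$ times what $\Phi^\ord$ pays. The bounds in (c) come from the unanimity game and from the game \eqref{eq:game}.

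\begin{example}
Take the game \eqref{eq:game} with $n=4$ and $i=1$. Player 1 achieves the full value alone, while the other three achieve it only together. Nevertheless $\M^\ord$ pays $(1,1,1,1)$ in the grand coalition. The rewards of the members under $\M^\gamma$ are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$C$ & player 1 & player 2 & player 3 & player 4\\ \hline
$\{1,3,4\}$ & $1$ & -- & $0$ & $0$\\ \hline
$\{2,3,4\}$ & -- & $1-3\gamma/4$ & $1-3\gamma/4$ & $1-3\gamma/4$\\ \hline
$\{1,2,3,4\}$ & $1$ & $1-3\gamma/4$ & $1-3\gamma/4$ & $1-3\gamma/4$\\ \hline
\end{tabular}
\end{center}
Player 1 now leads by $3\gamma/4$. Reciprocity forces the same amount to be withheld in $\{2,3,4\}$.
\end{example}

The cases $\gamma>0$ and $\gamma=0$ give two corollaries.

\begin{corollary}
For every $\varepsilon\in(0,1]$, some mechanism for all monotone games satisfies R1, R2, R3$_{1-\varepsilon}$, R4, R5 and F1 to F5, with F3 and F4 at the original strength of \cite{sim}. Some mechanism satisfies all of R1 to R5 and F1 to F5 in the grand coalition, and all except R3 and F4 in every coalition.
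\end{corollary}

\begin{proof}
Take $\M^\gamma$ and $\tM^\gamma$ with $\gamma=\varepsilon$.
\end{proof}

\begin{corollary}
The mechanism $\M^\ord$ satisfies R1 to R5, ST$_1$, F1, F2, F3$^-$, F4 and F5. It satisfies F3 on all monotone games if and only if $n\le3$.
\end{corollary}

\begin{proof}
Take $\gamma=0$. For $n\le3$, a nonempty $B\subseteq C-i-j$ equals $C-i-j$, so F3$^-$ implies F3. For $n\ge4$ apply Theorem~\ref{thm:false}.
\end{proof}

\section{A Polynomial-Time Solution Function for Submodular Games}

An arbitrary approximation of $\Phi^\ord$ does not give a useful mechanism. Rewards are differences of potentials, so a small relative error in the potential can make them negative or infeasible. We need a relaxation whose differences can be controlled.

We again work level by level. For $\tau\ge0$ define
\begin{equation}\label{eq:frac}
\begin{split}
f_\tau(C)&=\min\bigl\{\E\,|C\setminus X| \;:\; X\text{ a random subset of }C_\tau,\ \E\,v_X\le\tau\bigr\},\\
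\Phi^\fr_v(C)&=\int_0^\infty f_\tau(C)\,d\tau .
\end{split}
\end{equation}
Thus $f_\tau(C)$ is the least expected number of players to remove so that the expected value falls to $\tau$ or below, where a player with $v_i>\tau$ must always be removed. Let $\M^\fr$ be the induced mechanism.

For $D\subseteq N$, let $g_D:[0,|D|]\to\mathbb R$ be the lower boundary of the convex hull of the points $(|S|,v_S)$ with $S\subseteq D$. Algorithm~\ref{alg} evaluates the potential from these functions.

\begin{algorithm}[ht]
\caption{Evaluation of $\Phi^\fr_v(C)$}\label{alg}
\begin{algorithmic}[1]
\State let $t_0<\dots<t_m$ be the distinct numbers among $0$, $v_C$ and $v_i$ for $i\in C$
\State $\phi\gets0$
\For{$l=0,\dots,m-1$}
\State $D\gets\{i\in C:v_i\le t_l\}$
\State compute the piecewise linear function $g_D$ by submodular minimization
\State let $h_D(\tau)=\max\{x\in[0,|D|]:g_D(x)\le\tau\}$
\State $\phi\gets\phi+\int_{t_l}^{t_{l+1}}\bigl(|C|-h_D(\tau)\bigr)\,d\tau$
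\EndFor
\State \Return $\phi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:poly}
On monotone submodular games, $\M^\fr$ satisfies R1, R2, R4, R5, F1, F2, F3$^-$, F4 and F5. It satisfies ST$_{1/2}$, and hence R3$_{1/2}$. The rewards in any given coalition can be computed exactly and deterministically with a number of value queries and arithmetic operations polynomial in $n$.

The lift of $\M^\fr$ has the same properties, except that F4 is asserted only in the grand coalition. It also satisfies R3 in the grand coalition.
\end{theorem}

\noindent\textbf{Sketch of proof.} Appendix~\ref{app:poly} contains the complete proof. If $X$ is optimal in \eqref{eq:frac}, then $f_\tau(C)-f_\tau(C-i)$ lies between $\Pr[i\notin X]$ and $1$. This gives R2 and R4. The difficulty with efficiency is that different levels may favor different players. Submodularity supplies non-negative weights on the members of $S$, with sum $v_S$ and independent of $\tau$, for which the weighted sum of these differences is at least $v_S-\tau$ at every level. Integration shows that the weighted average reward in $S$ is at least $v_S/2$.

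\section{Few Queries Rule Out Stronger Guarantees}

We now show that neither the factor $1/2$ nor the weakening of F3 in Theorem~\ref{thm:poly} can be avoided, and that submodularity cannot be replaced by sub-additivity or super-additivity.

\begin{theorem}\label{thm:lower}
Fix $\delta>0$. Suppose that on a class $\mathcal G$ of monotone $n$-player games a mechanism satisfies R2, R3$_\alpha$ and F5 and is computed with $q$ queries. Then $q\ge2^{\Omega(n)}$, with a constant depending only on $\delta$, in each of these cases:
\begin{enumerate}
\item[(a)] $\mathcal G$ is the class of submodular games and $\alpha\ge\frac12+\delta$;
\item[(b)] $\mathcal G$ is the class of sub-additive games and $\alpha\ge\delta$;
\item[(c)] $\mathcal G$ is the class of super-additive games and $\alpha\ge\delta$.
\end{enumerate}
Moreover, any mechanism that satisfies F3 on submodular games needs at least $2^{n-2}-1$ queries on that class.
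\end{theorem}

\begin{proof}
Fix $v\in\mathcal G$ and run the algorithm for the coalitions $\{1,\dots,s\}$, $s=1,\dots,n$. The family $\mathcal Q$ of queried sets has at most $nq$ members, and the outputs determine $P_v(N)=\sum_s\M^{\{1,\dots,s\}}_s$. If $w\in\mathcal G$ agrees with $v$ on $\mathcal Q$, then $P_w(N)=P_v(N)$, and Lemma~\ref{lem:sandwich} gives
\begin{equation}\label{eq:fool}
\alpha\,\Phi^\ord_v(N)\le\Phi^\ord_w(N).
\end{equation}
We use Hoeffding's inequality \cite{hoeffding}: a sum of at most $r$ independent $\{0,1\}$-variables exceeds its mean by more than $t>0$ with probability at most $e^{-2t^2/r}$, and the same bound holds for deviations below the mean.

\emph{(a)} Choose an integer $k\ge2$ with $\frac{(1+1/k)^2}{2(1-1/k)}<\frac12+\delta$. For $n\ge k$ put $r=\lfloor n/k\rfloor$ and $d=r/k+r/k^2$. Assign the players independently and uniformly to classes $A_1,\dots,A_k$, and let
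\[
v_S=\min\{r,|S|\},\qquad w_S=\min\Bigl\{r,\ \sum_{l=1}^k\min\{d,|S\cap A_l|\}\Bigr\}.
\]
Both games are submodular, because sums and truncations preserve monotone submodularity, and $w\le v$.

For each $S\in\mathcal Q$ fix a subset $S'$ of size $v_S$. If $|S'\cap A_l|\le d$ for all $l$, then $w_S\ge w_{S'}=v_S$. This condition fails with probability at most $ke^{-2r/k^4}$. So if $knq<e^{2r/k^4}$, some assignment makes $w$ agree with $v$ on $\mathcal Q$.

Number its classes by non-increasing size and order the players class by class. A prefix ending in $A_l$ has $w$-value at most $ld$. Since the sizes are non-increasing,
\[
\Phi^\ord_w(N)\le d\sum_{l=1}^k l\,|A_l|\le dn\,\frac{k+1}2=\frac{nr}2\Bigl(1+\frac1k\Bigr)^2 .
\]
On the other hand $\Phi^\ord_v(N)\ge(n-r)r\ge nr(1-1/k)$. This contradicts \eqref{eq:fool}. Hence $q\ge e^{2r/k^4}/(kn)$.

\emph{(b)} Put $p=\delta/13$, and let $v_S=|S|+pn$ for $S\ne\emptyset$. This game is sub-additive. Let $T$ contain each player independently with probability $p$, and define
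\[
c_S=|S\cap T|/p,\qquad w_S=\min\bigl\{\max\{v_S,c_S\},\ c_S+2pn\bigr\}.
\]
Then $w$ is a monotone game and $w\ge c$. To see that it is sub-additive, take disjoint $S,S'$. If the second term attains the minimum for one of them, then $w_S+w_{S'}\ge c_{S\cup S'}+2pn\ge w_{S\cup S'}$. Otherwise the claim follows because $\max\{v,c\}$ is sub-additive and at least $w$.

If $\bigl|c_S-|S|\bigr|\le pn$, then $c_S\le v_S\le c_S+2pn$, so $w_S=v_S$. This condition fails with probability at most $2e^{-2p^4n}$. So if $2(nq+1)<e^{2p^4n}$, some $T$ meets it for $S=N$ and for all $S\in\mathcal Q$. Then $|T|\le2pn$ and $w_N\le2n$. Ordering the players of $T$ last gives
\[
\Phi^\ord_w(N)\le n\cdot2pn+2pn\cdot2n=6pn^2 .
\]
Since $\Phi^\ord_v(N)\ge n^2/2$, inequality \eqref{eq:fool} yields $\alpha\le12p<\delta$, a contradiction. Hence $2(nq+1)\ge e^{2p^4n}$.

\emph{(c)} We may assume $q\ge1$. Let $v_S=1$ if $|S|>n/2$, and $v_S=0$ otherwise. In any nonempty family of sets of value $1$, some player belongs to more than half of the sets. Choosing such players repeatedly, we obtain a set $T$ with $|T|\le1+\log_2(nq)$ that meets every set of value $1$ in $\mathcal Q$. Let $w_S=v_S$ if $S$ meets $T$, and $w_S=0$ otherwise. Both games are monotone and have no two disjoint sets of value $1$, so they are super-additive. They agree on $\mathcal Q$. We have $\Phi^\ord_v(N)\ge n/2$, and ordering $T$ last gives $\Phi^\ord_w(N)\le|T|$. By \eqref{eq:fool}, $q\ge2^{\alpha n/2}/(2n)$.

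\emph{The last claim.} Let $v_S=|S|(2n-|S|)$. All marginal contributions are at least $1$, and they drop by $2$ with each additional player. So raising the value of one nonempty coalition by $1$ leaves the game monotone and submodular. Choose $i\ne j$ with $\M(v)^N_i\le\M(v)^N_j$. For any nonempty $B\subseteq N-i-j$, raising $v_{B+i}$ by $1$ gives a game in which F3 requires $\M^N_i>\M^N_j$. Hence the algorithm, run on $v$ and $N$, must query all $2^{n-2}-1$ sets $B+i$.
\end{proof}

\section{Related Work}

The closest work is that of Filter and colleagues \cite{filter}, from which we take the model, the ten axioms and the mechanism $\M^\ord$. It builds on Sim and colleagues \cite{sim}, whose scaled Shapley value is strictly fair but, as shown in \cite{filter}, not reciprocal. A later ratio-based scheme \cite{ratio} addresses the axioms of \cite{sim} without F5. Hakim and colleagues \cite{hakim} study a contract under which two agents exchange as much data as both have collected. On additive games this agrees with $\M^\ord$, which there pays $\sum_{j\in C}\min\{v_i,v_j\}$. Akrami and Chaudhury \cite{akrami} study the complexity of stable data exchange under a different notion of reciprocity, which balances an agent's total credit against its utility.

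In classical cooperative game theory, F5 is Myerson's balanced contributions property \cite{myerson}. Potentials were introduced by Hart and Mas-Colell \cite{hart}, and their equivalence with balanced contributions in the absence of efficiency appears in Calvo and Santos \cite{calvo}. If each member of $C$ may receive any amount up to $v_C$, one obtains a game without transferable utility, and $\M^\ord$ is its egalitarian solution in the sense of Kalai and Samet \cite{kalai}. Dragan \cite{dragan} studied the potential of the Banzhaf value, and cutting a monotone game at a threshold is a standard device \cite{aziz}. What we add is the modified potential \eqref{eq:ban}, which is individually rational without losing any Banzhaf margin, and the exact trade-offs that follow from it.

Computing $\Phi^\ord$ is the minimum linear ordering problem of Iwata and colleagues \cite{itt}, who gave a $2$-approximation for monotone submodular functions. Farhadi and colleagues \cite{farhadi} proved NP-hardness for matroid rank functions and refined the approximation with a lower bound from the principal partition, which describes the hull $g_D$. Abboud and Schwartz \cite{abboud} treat general non-negative submodular functions. These works approximate an optimal ordering, whereas a mechanism needs exact bounds on the differences between the potentials of neighboring coalitions. Our relaxation \eqref{eq:frac} combines the hull bound with the removal of oversized items, a step familiar from scheduling \cite{lst}. The weighted average in the proof of Theorem~\ref{thm:poly} parallels Queyranne's completion-time inequalities \cite{queyranne}. Parts (a) and (b) of Theorem~\ref{thm:lower} follow the method of hiding a random structure in a symmetric function, as used by Svitkina and Fleischer \cite{svitkina}.

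\section{Conclusion}

With four or more players, a feasible and reciprocal mechanism for monotone games cannot satisfy both strict desirability and weak efficiency in every coalition. An arbitrarily small loss of efficiency resolves the conflict and restores the fairness axioms of Sim and colleagues. We determined the least loss for every Banzhaf margin $\gamma\in[0,1]$ and every number of players. On monotone submodular games, exact reciprocity is available in polynomial time with weak desirability and efficiency $1/2$, the best constant for deterministic value-query algorithms.

Two questions remain. Our lower bounds do not cover supermodular games, and we do not know whether a constant factor can be reached there in polynomial time. Also, the query bound for F3 does not apply to games with an explicit short description, such as coverage games, where strict fairness might be computable efficiently.

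\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{From Potentials to Axioms}

Call a potential $\Phi$ \emph{$\gamma$-admissible} if it has the following properties.
\begin{enumerate}
\item[(A1)] $\Phi_v(C)$ depends only on the values of the subsets of $C$, and it is unchanged when the players are renamed.
\item[(A2)] For $i\in C$ we have $v_i\le\Phi_v(C)-\Phi_v(C-i)\le v_C$. The difference is $0$ if $i$ is useless.
\item[(A3)] If $v'_S\ge v_S$ for all $S\subseteq C$, then
\[
\Phi_{v'}(C)-\Phi_v(C)\ge\gamma\,2^{1-|C|}\sum_{S\subseteq C}(v'_S-v_S),
\]
and the left side is positive if in addition $v'_C>v_C$.
\end{enumerate}

\begin{lemma}\label{lem:axioms}
The mechanism induced by a $\gamma$-admissible potential satisfies R1, R2, R4, R5, F1, F2, F3$^-$, F3$_\gamma$, F4, F4$_\gamma$ and F5.
\end{lemma}

\begin{proof}
R5 holds by \eqref{eq:induced}, and R1, R2 and R4 follow from (A2).

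\emph{F5.} For $i\ne j$, both sides equal $\Phi_v(C)-\Phi_v(C-i)-\Phi_v(C-j)+\Phi_v(C-i-j)$.

\emph{F1.} A useless player $u$ receives $0$ as a member by (A2), and $v_u=0$ as a non-member. By (A2), adding $u$ changes neither $\Phi_v(C)$ nor $\Phi_v(C-i)$, so it does not change the reward of $i$.

\emph{F3$_\gamma$, F3$^-$ and F2.} Let $i,j\in C$, where $i$ dominates $j$. Let $v'$ be $v$ with the names $i$ and $j$ exchanged. By (A1),
\[
\M^C_i-\M^C_j=\Phi_v(C-j)-\Phi_v(C-i)=\Phi_{v'}(C-i)-\Phi_v(C-i).
\]
For $B\subseteq C-i-j$ we have $v'_B=v_B$ and $v'_{B+j}=v_{B+i}\ge v_{B+j}$. So (A3), applied to $C-i$, gives \eqref{eq:f3}. Since $v'_{C-i}=v_{C-j}$, it also gives F3$^-$. Applying F3$^-$ in both directions gives F2.

\emph{F4$_\gamma$ and F4.} If $v'$ improves $v$ for $i$ in $C$, then $\Phi_{v'}(C-i)=\Phi_v(C-i)$ by (A1). So the reward of $i$ changes by $\Phi_{v'}(C)-\Phi_v(C)$, and (A3) gives both \eqref{eq:f4} and F4.
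\end{proof}

\begin{lemma}\label{lem:lift}
Let $\M$ be induced by a $\gamma$-admissible potential. Its lift pays every player at least as much as $\M$ and satisfies R1, R2, R4, R5, F1, F2, F3$^-$, F3$_\gamma$ and F5. In the grand coalition it satisfies R3 and F4.
\end{lemma}

\begin{proof}
By R2 for $\M$ we have $\Delta\ge0$. So no reward decreases, and R1, R4 and R5 persist. The lift is induced by the potential $\Phi_v(C)+\Delta\cdot\mathbf 1[K\subseteq C]$, so it satisfies F5. Useless players receive no bonus, and their presence does not affect whether $K\subseteq C$. So F1 persists.

\emph{R2 and R3.} If $K\subseteq C$, all players outside $C$ are useless. Hence $v_C=v_N$, and by F1, $\M^C_i=\M^N_i$ for $i\in C$. So $\M^C_i+\Delta\le v_C$, which proves R2. If $K=\emptyset$, all values and rewards are $0$. Otherwise $\max_j\M^N_j$ is attained by a player in $K$, who receives $v_N$ in the lift. So R3 holds for $N$.

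\emph{F2, F3$^-$ and F3$_\gamma$.} Suppose that $i$ dominates $j$ and $i$ is useless. For $A\subseteq N-i-j$ we get $v_A\le v_{A+j}\le v_{A+i}=v_A$, and therefore also $v_{A+i+j}=v_{A+j}=v_{A+i}$. So $j$ is useless. Consequently a member's bonus is never smaller than that of a member it dominates, and the three axioms persist.

\emph{F4 for $N$.} Put
\[
G(v)=\M(v)^N_i+\Delta=v_N-\Phi_v(N-i)+\min_{j\in N}\Phi_v(N-j).
\]
Then $\tM(v)^N_i\le G(v)$, with equality if $i$ is not useless. Let $v'$ improve $v$ for $i$ in $N$, with $v'_N>v_N$. Since $v'_N>v_{N-i}=v'_{N-i}$, player $i$ is not useless in $v'$. In passing from $v$ to $v'$, the first term of $G$ increases, the second is unchanged by (A1), and the third does not decrease by (A3). Hence $\tM(v')^N_i=G(v')>G(v)\ge\tM(v)^N_i$.
\end{proof}

\subsection{The Ordering Potential}

\begin{lemma}\label{lem:ord}
The potential $\Phi^\ord$ is $0$-admissible. The mechanism $\M^\ord$ satisfies ST$_1$ and pays each $i\in C$ at most $2^{|C|-1}\beta^C_i$.
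\end{lemma}

\begin{proof}
(A1) is clear. (A3) holds because the cost of every ordering is non-decreasing in $v$ and contains the term $v_C$. Write $s=|C|$ and $x_i=\Phi^\ord_v(C)-\Phi^\ord_v(C-i)$. By \eqref{eq:rec}, $x_i\le v_C$.

Let $S_1\subset\dots\subset S_s$ be the prefixes of a cheapest ordering of $C$, and let $i$ be in position $k$. Deleting $i$ leaves an ordering of $C-i$ with prefixes $S_1,\dots,S_{k-1},S_{k+1}-i,\dots,S_s-i$. By monotonicity its cost is at most $\Phi^\ord_v(C)-v_{S_k}$. Hence
\[
x_i\ge v_{S_k}\ge v_i .
\]
If $i$ is the last member of a nonempty set $S\subseteq C$ in this ordering, then $S\subseteq S_k$ and so $x_i\ge v_S$. This proves ST$_1$.

Now let $\emptyset=T_0\subset\dots\subset T_{s-1}$ be the prefixes of a cheapest ordering of $C-i$. Inserting $i$ at the front gives an ordering of $C$ with prefixes $T_0+i,\dots,T_{s-1}+i$. Thus
\[
x_i\le\sum_{l=0}^{s-1}(v_{T_l+i}-v_{T_l})\le\sum_{A\subseteq C-i}(v_{A+i}-v_A)=2^{s-1}\beta^C_i .
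\]
In particular $x_i=0$ if $i$ is useless, which completes (A2).
\end{proof}

\subsection{The Modified Banzhaf Potential}

\begin{lemma}\label{lem:ban}
The potential $\Phi^\ban$ is $1$-admissible. The mechanism it induces pays each $i\in C$ at least $\beta^C_i$.
\end{lemma}

\begin{proof}
(A1) is clear. At level $\tau$, call a set $S\subseteq C$ \emph{light} if $v_S\le\tau$. The light sets form a family that contains $\emptyset$ and is closed under subsets, and they all lie in $C_\tau$.

\emph{(A2).} Let $i\in C$ and $e_\tau=b_\tau(C)-b_\tau(C-i)$. If $\tau<v_i$, removing $i$ changes neither $C_\tau$ nor the light sets, so $e_\tau=1$. If $\tau\ge v_i$, let $m=|C_\tau|$, and let $\ell^0$ and $\ell^1$ count the light sets without and with $i$. Then
\[
e_\tau=\frac{2\ell^0}{2^{m-1}}-\frac{2(\ell^0+\ell^1)}{2^m}=\frac{\ell^0-\ell^1}{2^{m-1}} .
\]
Since $\ell^1\le\ell^0\le2^{m-1}$, we have $e_\tau\in[0,1]$. If $\tau\ge v_C$ or if $i$ is useless, then $\ell^1=\ell^0$ and $e_\tau=0$. Integrating over $\tau$ gives (A2).

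\emph{(A3).} For a nonempty family $\mathcal L$ of subsets of $C$ that is closed under subsets, with $\ell$ members of which $m$ are singletons, put
\[
b(\mathcal L)=|C|-m+2-2^{1-m}\ell .
\]
For the family of light sets this equals $b_\tau(C)$. Remove from $\mathcal L$ a nonempty set that is maximal under inclusion. If it is not a singleton, $b$ increases by $2^{1-m}$. If it is a singleton, the remaining family lives on $m-1$ players, so $\ell-1\le2^{m-1}$. In that case $b$ increases by
\[
1-2^{2-m}(\ell-1)+2^{1-m}\ell=1-2^{1-m}(\ell-2)\ge2^{1-m}.
\]
In both cases the increase is at least $2^{1-|C|}$.

Let $v'\ge v$ on the subsets of $C$, and let $\mathcal L'\subseteq\mathcal L$ be their families of light sets at level $\tau$. Remove the sets of $\mathcal L\setminus\mathcal L'$ in order of non-increasing size. Each is nonempty, and each is maximal when it is removed because $\mathcal L'$ is closed under subsets. So $b(\mathcal L')-b(\mathcal L)\ge2^{1-|C|}\,|\mathcal L\setminus\mathcal L'|$. A set $S$ belongs to $\mathcal L\setminus\mathcal L'$ exactly when $v_S\le\tau<v'_S$. Integration gives the inequality in (A3) with $\gamma=1$, which also implies the strictness claim.

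\emph{The bound on rewards.} In the game $v^\circ_S=v_{S-i}$, player $i$ is useless, and $v$ improves $v^\circ$ for $i$ in $C$. By Lemma~\ref{lem:axioms} the induced mechanism satisfies F1 and F4$_1$. So the reward of $i$ in $v$ is at least $\beta^C_i(v)-\beta^C_i(v^\circ)=\beta^C_i(v)$.
\end{proof}

\subsection{Proof of Parts (a) and (b)}

By Lemmas \ref{lem:ord} and \ref{lem:ban}, the potential $\Phi^\gamma$ is $\gamma$-admissible, so Lemma~\ref{lem:axioms} gives the first list of axioms in (a). Let $x_i$ be the reward of $i\in C$ under $\M^\ord$. By the same two lemmas, its reward under $\M^\gamma$ is at least
\[
(1-\gamma)x_i+\gamma\beta^C_i\ \ge\ (1-\gamma)x_i+\gamma2^{1-|C|}x_i=\alpha_{|C|}\,x_i .
\]
Since $\alpha_s$ is non-increasing in $s$ and $\M^\ord$ satisfies ST$_1$, the mechanism $\M^\gamma$ satisfies ST$_{\alpha_n}$. This proves (a).

For (b), Lemma~\ref{lem:lift} gives everything except R3$_{\alpha_{n-1}}$. In the grand coalition this follows from R3. In any other nonempty coalition $C$, some member receives at least $\alpha_{|C|}v_C\ge\alpha_{n-1}v_C$ under $\M^\gamma$, and the lift pays no less.

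\subsection{Proof of Part (c)}

Assume R2, R3$_\alpha$ and F4$_\gamma$. Let $v_N=1$ and $v_S=0$ for $S\ne N$. Some player $i$ has $\M(v)^N_i\ge\alpha$. Let $v'_S=1$ if $i\in S$, and $v'_S=0$ otherwise. Then $v'$ improves $v$ for $i$ in $N$, with $\beta^N_i(v')=1$ and $\beta^N_i(v)=2^{1-n}$. Hence
\[
1\ge\M(v')^N_i\ge\alpha+\gamma(1-2^{1-n}),
\]
that is, $\alpha\le\alpha_n$.

Now assume R2, R3$_\alpha$, F3$_\gamma$ and F5, and take the game \eqref{eq:game}. There $v_{B+i}-v_{B+j}$ equals $1$ for every proper subset $B$ of $N-i-j$, and equals $0$ for $B=N-i-j$. We saw that $\Phi^\ord_v(N-i)=\Phi^\ord_v(N-j)=1$. By \eqref{eq:f3} and Lemma~\ref{lem:sandwich},
\[
\gamma(1-2^{2-n})\le\M^N_i-\M^N_j=P_v(N-j)-P_v(N-i)\le1-\alpha ,
\]
that is, $\alpha\le\alpha_{n-1}$. \qed

\section{Proof of Theorem \ref{thm:poly}}\label{app:poly}

The problem in \eqref{eq:frac} is a linear program over distributions on a finite set, and $X=\emptyset$ is feasible. So the minimum is attained. The value $f_\tau(C)$ is non-negative, non-increasing in $\tau$, and zero for $\tau\ge v_C$. Hence $\Phi^\fr$ is well defined.

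\subsection{Proof of the Exact Axioms}

By Lemma~\ref{lem:axioms} it suffices to show that $\Phi^\fr$ is $0$-admissible. (A1) is clear.

\emph{(A2).} Let $i\in C$, and let $X_\tau$ be optimal for $C$ at level $\tau$. By monotonicity $X_\tau-i$ is feasible for $C-i$, with objective value $f_\tau(C)-\Pr[i\notin X_\tau]$. Conversely, an optimal $Y$ for $C-i$ is feasible for $C$, with objective value $f_\tau(C-i)+1$. Therefore
\begin{equation}\label{eq:diff}
\Pr[i\notin X_\tau]\ \le\ f_\tau(C)-f_\tau(C-i)\ \le\ 1 .
\end{equation}
For $\tau<v_i$ we have $i\notin C_\tau$, so the difference is $1$. For $\tau\ge v_C$ it is $0$. Its integral thus lies between $v_i$ and $v_C$. If $i$ is useless, then $Y+i$ is feasible for $C$ with objective value $f_\tau(C-i)$, so the difference is $0$ at every level.

\emph{(A3).} Let $v'\ge v$ on the subsets of $C$. Every random set that is feasible for $v'$ is feasible for $v$, so passing from $v$ to $v'$ does not decrease $f_\tau(C)$. For $v_C\le\tau<v'_C$ the value is $0$ for $v$. It is positive for $v'$, because value $0$ would require $X=C$ with probability one. So the integral strictly increases if $v'_C>v_C$.

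\subsection{Proof of Stability and Efficiency}

Let $v$ be submodular and $\emptyset\ne S\subseteq C$. We may assume $v_S>0$. For $i\in S$, let $S_{<i}=\{j\in S:j<i\}$ and $y_i=v_{S_{<i}+i}-v_{S_{<i}}$. Then $y_i\ge0$ and $\sum_{i\in S}y_i=v_S$. For every $T\subseteq C$, submodularity and telescoping give
\[
\sum_{i\in T\cap S}y_i\le\sum_{i\in T\cap S}\bigl(v_{(T\cap S_{<i})+i}-v_{T\cap S_{<i}}\bigr)=v_{T\cap S}\le v_T .
\]
Hence $\sum_{i\in S}y_i\Pr[i\in X_\tau]\le\E\,v_{X_\tau}\le\tau$. With \eqref{eq:diff} we obtain
\[
\sum_{i\in S}y_i\bigl(f_\tau(C)-f_\tau(C-i)\bigr)\ \ge\ \max\{v_S-\tau,\,0\}.
\]
Integration over $\tau$ yields $\sum_{i\in S}y_i\,\M^\fr(v)^C_i\ge v_S^2/2$. The weights are non-negative and sum to $v_S$, so some $i\in S$ receives at least $v_S/2$. This proves ST$_{1/2}$.

\subsection{Proof of the Running Time}

We use the result that a minimizer of a submodular set function, given by value queries, can be found deterministically in strongly polynomial time \cite{schrijver}.

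By the definition of the convex hull, $g_D(x)$ is the least value of $\E\,v_X$ over random subsets $X$ of $D$ with $\E|X|=x$. Thus $f_\tau(C)=|C|-h_{C_\tau}(\tau)$. The set $C_\tau$ is constant on each interval $[t_l,t_{l+1})$, and $t_0=0$, $t_m=v_C$. So Algorithm~\ref{alg} returns $\Phi^\fr_v(C)$.

For $D\ne\emptyset$ we compute $g_D$ by the method of Eisner and Severance \cite{eisner}. The points $(0,0)$ and $(|D|,v_D)$ lie on its graph. Suppose that two points of the graph with integer abscissae $a<a'$ are known, and let $\lambda$ be the slope of the line through them. Find a set $S\subseteq D$ that minimizes the submodular function $v_S-\lambda|S|$. The whole hull lies on or above the line of slope $\lambda$ through $(|S|,v_S)$, so this point is on the graph. There are two cases.
\begin{itemize}
\item If the new point lies on the line through the two known points, then $g_D$ is linear on $[a,a']$.
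\item Otherwise it lies strictly below that line, and convexity forces $a<|S|<a'$. We continue with $[a,|S|]$ and $[|S|,a']$.
\end{itemize}
The first case occurs at most $|D|$ times and the second at most $|D|-1$ times. So at most $2|D|$ minimizations are needed.

The function $g_D$ is convex and non-negative with $g_D(0)=0$, and it has at most $|D|$ linear pieces. So $h_D$ is piecewise linear with at most $|D|+1$ pieces, which can be read off from $g_D$, and each integral in the algorithm is a sum of at most $|D|+1$ trapezoid areas. For $D=\emptyset$ we have $h_D=0$. The loop has at most $n+1$ rounds, and the rewards in $C$ require at most $n+1$ potentials. In total we use $O(n^3)$ submodular minimizations and polynomially many further operations.

\subsection{Proof for the Lift}

The axioms follow from Lemma~\ref{lem:lift}, and ST$_{1/2}$ persists because no reward decreases. In a submodular game $0\le v_{A+i}-v_A\le v_i$, so $K=\{i:v_i>0\}$. The number $\Delta$ is obtained from the rewards of $\M^\fr$ in $N$. Hence the lift is also computable in polynomial time. \qed

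\end{document}
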